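# The Armijo–Tseng method for non-Lipschitz monotone variational inequalities in 2-uniformly convex Banach spaces: a characterization of Hilbert space and the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Tseng's method with generalized projections, Armijo backtracking and Halpern anchoring in a 2-uniformly convex and uniformly smooth real Banach space $E$. The method has been stated to converge for all uniformly continuous monotone operators. We prove that this fails in every such space that is not isomorphic to a Hilbert space, because the line search need not stop. We then determine the critical Hölder exponent. Let $s(E)$ be the supremum of the power types of smoothness of equivalent norms on $E$. If $\theta>2-s(E)$, then in a suitable equivalent norm, and with a small enough search parameter, the method converges strongly for all $\theta$-Hölder monotone operators whenever a solution exists. If $\theta<2-s(E)$, the search can fail in every equivalent 2-uniformly convex and uniformly smooth norm. In $L^p$, $1<p<2$, with its usual norm, we find exactly which concave moduli of continuity suffice. We also give one problem there on which the method fails for all parameters and an open dense set of starting points. A recentred variant converges for all uniformly continuous monotone operators.

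**Keywords:** variational inequality, monotone operator, line search, Hölder continuity, renorming, Banach spaces

**MSC 2020:** 47J25, 65K15, 46B03, 46B20, 46C15

## 1 Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and a monotone operator $A:E\to E^*$. The variational inequality (VI) asks for

$$x\in C\quad\text{such that}\quad\langle Ax,v-x\rangle\ge0\quad\forall v\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$. Further constraints are often described by a mapping $S$, and one then looks for a point of $\Gamma=VI(C,A)\cap\operatorname{Fix}(S)$.

In a Hilbert space, (1.1) can be solved by the extragradient method [1] or by the method of Tseng [2]:

$$y_n=P_C(x_n-\alpha_nAx_n),\qquad x_{n+1}=y_n-\alpha_n(Ay_n-Ax_n).$$

Uniform continuity of $A$ can replace Lipschitz continuity if the stepsize is reduced until

$$\alpha_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|;\tag{1.2}$$

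see [2–4]. In a Banach space one uses the duality mapping $J$ and the generalized projection $\Pi_C$:

$$y_n=\Pi_CJ^{-1}(Jx_n-\alpha_nAx_n),\qquad z_n=J^{-1}\big(Jy_n-\alpha_n(Ay_n-Ax_n)\big).\tag{1.3}$$

Shehu [5] analysed (1.3) for Lipschitz operators. That assumption is restrictive in $L^p[0,1]$, $1<p<2$, where even $J$ is only Hölder continuous on bounded sets.

Jolaoso [6] combined (1.2) and (1.3) with Halpern's anchoring [7] and a relatively nonexpansive mapping $S$. Theorem 3.8 of [6] states strong convergence for all uniformly continuous monotone operators on 2-uniformly convex and uniformly smooth spaces. However, its proof passes from $\|x-y\|/\alpha\to0$ to $\|Jx-Jy\|/\alpha\to0$ (see (3.7) and (3.8) there), and uniform continuity of $J$ does not justify this step. So in which spaces does backtracking remove the Lipschitz assumption, and how much regularity is needed in the others?

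We obtain the following answers for a 2-uniformly convex and uniformly smooth space $E$. In the positive statements, $\Gamma\neq\emptyset$ and $\mu$ is smaller than the convexity constant of the norm.

1. The method can be made to work for all uniformly continuous monotone operators by renorming if and only if $E$ is isomorphic to a Hilbert space (Theorem 3.12(a)).
2. For Hölder operators the critical exponent under renorming is $2-s(E)$, where $s(E)$ is the smoothness index defined in Section 2 (Theorem 3.12(b)).
3. In $L^p$, $1<p<2$, the method works for a modulus of continuity $\omega$ if and only if $\liminf_{t\downarrow0}\omega(t)/t^{2-p}=0$. Otherwise it can fail from an open dense set of starting points (Theorem 3.13).

The main tool is a geometric result, Theorem 3.10. If $s(E)<p<2$, then there are a single point and a single direction along which the squared norm exceeds its tangent by $t^p$ at *every* small distance $t$. We also show that centring the projection at the current iterate leads to a method that converges in all uniformly convex and uniformly smooth spaces (Theorem 3.15).

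## 2 Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space of dimension at least two. Its moduli of convexity and smoothness are $\delta_E$ and $\rho_E$. We write $p'=p/(p-1)$. The positive constants $c,K$ may change from line to line.

A norm is *$p$-uniformly smooth* if $\rho_E(t)\le Kt^p$, and *$q$-uniformly convex* if $\delta_E(\varepsilon)\ge c\varepsilon^q$. Set

$$s(E)=\sup\{p\in(1,2]:E\text{ has an equivalent }p\text{-uniformly smooth norm}\}.$$

By Pisier's theorem [8], this set is nonempty and $s(E)$ is the supremum of the martingale types of $E$. For $1<p\le2$, the space $L^p$ is 2-uniformly convex and $p$-uniformly smooth, and $s(L^p)=p$ when it is infinite-dimensional.

For a function $f$, put $\Delta_f(y,v)=f(y+v)+f(y-v)-2f(y)$. We use the following standard facts [9–11].

(i) A norm is $p$-uniformly smooth if and only if its dual norm is $p'$-uniformly convex.

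(ii) Let $f$ be the square of an equivalent norm. This norm is 2-uniformly smooth if and only if $\Delta_f(y,v)\le K\|v\|^2$ for all $y,v$. It is $q$-uniformly convex if and only if $\Delta_f(y,v)\ge c\|v\|^q$ for $y,v$ in the unit ball.

(iii) The normalized duality mapping $J$, which is the gradient of $\frac12\|\cdot\|^2$, is a bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. On each bounded set,

$$\|Jx-Jy\|\le K\rho_E(t)/t\quad\text{if }\|x-y\|\le t\le1.\tag{2.1}$$

The functional $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$ satisfies

$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle Jy-Jx,v-y\rangle.\tag{2.2}$$

If $E$ is 2-uniformly convex, there is $\tau\in(0,1]$ with $\phi(x,y)\ge\tau\|x-y\|^2$. Taking $v=x$ in (2.2) then gives

$$\|x-y\|\le\tau^{-1}\|Jx-Jy\|,\qquad\phi(x,y)\le\tau^{-1}\|Jx-Jy\|^2.\tag{2.3}$$

For $\xi=Je$ and $v\in E^*$, let $D_\xi(v)=\|\xi+v\|^2-\|\xi\|^2-2\langle v,e\rangle\ge0$. Since $\|e+h\|^2\ge2\langle\xi+v,e+h\rangle-\|\xi+v\|^2$, we have

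$$\phi(e+h,e)\ge2\langle v,h\rangle-D_\xi(v).\tag{2.4}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is subadditive, and $t/\omega(t)$ is nondecreasing. Every bounded function on $(0,\infty)$ that tends to $0$ at $0$ is dominated by a modulus.

An operator $A$ is *of class $\omega$* if each bounded set admits a constant $L$ such that $\|Ax-Ay\|\le L\omega(\|x-y\|)$ on that set. For $\omega(t)=t^\theta$ we call $A$ *$\theta$-Hölder*. Every uniformly continuous operator is of class $\omega$ for some $\omega$.

A mapping $S:E\to E$ is *relatively nonexpansive* if:

- $\operatorname{Fix}(S)\ne\emptyset$ and $\phi(v,Sx)\le\phi(v,x)$ for $v\in\operatorname{Fix}(S)$ and $x\in E$;
- $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

Its fixed point set is then closed and convex [12].

**Lemma 2.1.** [13,14] *The function $\phi(\cdot,x)$ has a unique minimizer $z=\Pi_Cx$ on a nonempty closed convex set $C$. It is characterized by $\langle Jx-Jz,v-z\rangle\le0$ for all $v\in C$, and it satisfies $\phi(v,z)+\phi(z,x)\le\phi(v,x)$ for $v\in C$. For bounded sequences, $\phi(z_n,x_n)\to0$ implies $z_n-x_n\to0$.*

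**Lemma 2.2.** [10] *For each ball of a uniformly convex space there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that, for $x,y$ in the ball and $\lambda\in[0,1]$,*
$$\|\lambda x+(1-\lambda)y\|^2\le\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)g(\|x-y\|).$$

**Lemma 2.3.** [15] *If $A$ is continuous and monotone, then $VI(C,A)=\{x\in C:\langle Av,v-x\rangle\ge0\ \forall v\in C\}$. In particular, this set is closed and convex.*

**Lemma 2.4.** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nc_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

**Lemma 2.5.** [17, Chapter 6] *A Lipschitz mapping from a separable Banach space into a reflexive space has a bounded linear Gâteaux derivative at some point.*

**Lemma 2.6.** [18] *If $\Phi$ is a bounded continuous real function on a complete metric space $(M,d)$, there is $y\in M$ with $\Phi(\tilde y)\le\Phi(y)+d(y,\tilde y)$ for all $\tilde y\in M$.*

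**Lemma 2.7.** [19] *Let $v_k\in E^*$ and $w_k>0$ with $\sum w_k<1$. Then some $u$ with $\|u\|\le1$ satisfies $|\langle v_k,u\rangle|\ge w_k\|v_k\|$ for every $k$.*

## 3 Main results

We first state the method of [6] and find when it is well defined and convergent. We then prove the geometric results that give the converse statements.

**Assumption 3.1.**

- (A1) $C\subset E$ is nonempty, closed and convex.
- (A2) $A:E\to E^*$ is monotone and uniformly continuous on bounded sets.
- (A3) $S:E\to E$ is relatively nonexpansive.
- (A4) $\Gamma=VI(C,A)\cap\operatorname{Fix}(S)\ne\emptyset$.
- (A5) $\beta_n,\delta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $0<\inf\delta_n\le\sup\delta_n<1$.

**Algorithm 3.2.**

**Step 0:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in E$. Set $n=1$.

**Step 1:** Write $y(x,\alpha)=\Pi_CJ^{-1}(Jx-\alpha Ax)$. Call $\alpha$ *accepted at $x$* if

$$\alpha\|Ax-Ay(x,\alpha)\|\le\mu\|x-y(x,\alpha)\|,\tag{3.1}$$

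and *rejected* otherwise. Let $\alpha_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_n$, and put $y_n=y(x_n,\alpha_n)$.

**Step 2:** Compute $z_n=J^{-1}(Jy_n-\alpha_n(Ay_n-Ax_n))$ and

$$x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)(\delta_nJz_n+(1-\delta_n)JSz_n)\big).\tag{3.2}$$

Increase $n$ by one and return to Step 1.

**Remark 3.3.** The point $y=y(x,\alpha)$ minimizes $2\alpha\langle Ax,v-x\rangle+\phi(v,x)$ over $v\in C$, and

$$\langle Ax-\alpha^{-1}(Jx-Jy),v-y\rangle\ge0\quad\forall v\in C.\tag{3.3}$$

If $x\in VI(C,A)$, then $y=x$ and every step is accepted. By (A2), $A$ is bounded on bounded sets. Hence the trial points stay bounded when $x$ ranges over a bounded set and $\alpha\le\gamma$.

When $E$ is 2-uniformly convex, we say that Algorithm 3.2 *succeeds* for a class of operators if the following holds. For all data satisfying Assumption 3.1 with $A$ in that class, all $x_1,\gamma,l$ and all $\mu<\tau$, every search stops and $x_n\to\Pi_\Gamma x_1$ in norm.

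Whether the search stops depends on the behaviour of the norm along lines.

**Lemma 3.4.** *Let $\omega$ be a modulus. The search in Step 1 stops at every point, for every $C$ and every monotone $A$ of class $\omega$, if and only if*

$$\liminf_{t\downarrow0}\frac{\omega(t)\,\phi(e+tu,e)}{t^2}=0\quad\text{for all }e,u\in E,\ \|u\|=1.\tag{3.4}$$

*If (3.4) fails at $(e,u)$, there are a segment $C$ and a uniformly continuous monotone operator of class $\omega$ for which every $\alpha>0$ is rejected at $e$, for every $\mu\in(0,1)$.*

**Proof.** Suppose that (3.4) fails, so that $\phi(e+tu,e)\ge ct^2/\omega(t)$ on some interval $(0,t_0]$. Put $C=\{e+tu:0\le t\le t_0\}$ and

$$Ax=\Big(c^{-1}\omega\big(\max\{0,\langle Ju,x-e\rangle\}\big)-\tfrac12\Big)Ju.$$

This operator is monotone, and $\|Ax-Ay\|\le c^{-1}\omega(\|x-y\|)$.

We have $y(e,\alpha)=e+tu$, where $t$ minimizes $\phi(e+tu,e)-\alpha t$ on $[0,t_0]$. Since $\phi(e+tu,e)=o(t)$ at $0$, the minimizer is positive and the minimum is negative. Thus $ct^2/\omega(t)\le\alpha t$, which means that

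$$0<\|e-y(e,\alpha)\|=t\le\alpha c^{-1}\omega(t)=\alpha\|Ae-Ay(e,\alpha)\|.\tag{3.5}$$

So $\alpha$ is rejected.

Conversely, assume (3.4), and suppose that all trial steps $\alpha=\gamma l^k$ are rejected at $x$. The numbers $r_\alpha=\|x-y(x,\alpha)\|$ are bounded and satisfy $\mu r_\alpha<\alpha L\omega(r_\alpha)$. Hence $r_\alpha\to0$ and $x\in C$. As $x\notin VI(C,A)$, there is a unit vector $u$ with $b:=-\langle Ax,u\rangle>0$ and $x+tu\in C$ for small $t>0$. By the minimizing property,

$$2\alpha\|Ax\|r_\alpha\ge2\alpha bt-\phi(x+tu,x).$$

Given a small $\eta>0$, choose such a $t\le1$ with $\phi(x+tu,x)\le\eta t^2/\omega(t)$. Put $a=\eta t/(b\omega(t))$, which is at most $\gamma$ when $\eta$ is small. Take a trial step $\alpha\in[a,a/l)$. Then $r_\alpha\ge\kappa t$, where $\kappa=b/(2\|Ax\|)<1$. Therefore

$$\mu<\alpha L\frac{\omega(r_\alpha)}{r_\alpha}\le\alpha L\frac{\omega(t)}{\kappa t}\le\frac{L\eta}{lb\kappa}.$$

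This is false for small $\eta$. $\square$

Call $x$ *$\varepsilon$-stationary* if there are $y\in C$ and $r\in E^*$ such that $\|x-y\|\le\varepsilon$, $\|r\|\le\varepsilon$ and $\langle Ax-r,v-y\rangle\ge0$ for all $v\in C$.

**Lemma 3.5.** *Assume (A1) and (A2). If $x_j\rightharpoonup\bar x$ and $x_j$ is $\varepsilon_j$-stationary with $\varepsilon_j\to0$, then $\bar x\in VI(C,A)$.*

**Proof.** Let $y_j,r_j$ be as in the definition. Then $y_j\rightharpoonup\bar x$, so $\bar x\in C$. For $v\in C$, monotonicity gives

$$\langle Av,v-x_j\rangle\ge\langle Ax_j,v-x_j\rangle\ge\langle r_j,v-y_j\rangle+\langle Ax_j,y_j-x_j\rangle\to0.$$

Now apply Lemma 2.3. $\square$

The next lemma isolates the usual anchoring argument.

**Lemma 3.6.** *Let Assumption 3.1 hold. Let $\{x_n\},\{z_n\}$ satisfy (3.2), and suppose that there are $d_n\ge0$ with*

$$\phi(v,z_n)\le\phi(v,x_n)-d_n\quad\forall v\in\Gamma.\tag{3.6}$$

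*Then both sequences are bounded. Suppose also that, whenever $d_{n_j}\to0$, we have $z_{n_j}-x_{n_j}\to0$ and all weak cluster points of $\{x_{n_j}\}$ lie in $VI(C,A)$. Then $x_n\to\Pi_\Gamma x_1$.*

**Proof.** Put $x^\dagger=\Pi_\Gamma x_1$ and $a_n=\phi(x^\dagger,x_n)$. The function $\xi\mapsto\phi(x^\dagger,J^{-1}\xi)$ is convex, with gradient $2(J^{-1}\xi-x^\dagger)$. Convexity gives $a_{n+1}\le\beta_na_1+(1-\beta_n)a_n$. Hence $\{x_n\}$, $\{z_n\}$ and $\{Sz_n\}$ are bounded.

Compare the values of this function at $Jx_{n+1}$ and $Jx_{n+1}-\beta_n(Jx_1-Jx^\dagger)$ by the gradient inequality, and use Lemma 2.2 in $E^*$. This gives

$$a_{n+1}\le(1-\beta_n)(a_n-e_n)+\beta_nb_n,$$

where

$$e_n=d_n+\delta_n(1-\delta_n)g(\|Jz_n-JSz_n\|),\qquad b_n=2\langle Jx_1-Jx^\dagger,x_{n+1}-x^\dagger\rangle.$$

By Lemmas 2.1 and 2.4, it suffices to show that $c_n=b_n-(1-\beta_n)e_n/\beta_n$ satisfies $\limsup c_n\le0$.

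Suppose that $c_n\ge c>0$ along a subsequence, on which we may assume $x_n\rightharpoonup\bar x$. Since $\{b_n\}$ is bounded, $e_n\to0$ along it. Consequently $z_n-x_n$, $z_n-Sz_n$ and $x_{n+1}-x_n$ tend to $0$ along it, and $\bar x\in\Gamma$. Lemma 2.1 gives

$$c_n\le b_n\to2\langle Jx_1-Jx^\dagger,\bar x-x^\dagger\rangle\le0,$$

a contradiction. $\square$

**Theorem 3.7.** *Let $E$ be 2-uniformly convex and uniformly smooth. If a modulus $\omega$ satisfies*

$$\liminf_{t\downarrow0}\frac{\omega(t)\rho_E(t)}{t^2}=0,\tag{3.7}$$

*then Algorithm 3.2 succeeds for monotone operators of class $\omega$.*

**Proof.** We first establish the following property.

> **(R)** For all $R,\varepsilon>0$ there is $k$ such that, if $\|x\|\le R$ and $\gamma l^k$ is rejected at $x$, then $x$ is $\varepsilon$-stationary.

Take a ball containing these points $x$ and all their trial points. Let $L$ and $K$ be the constants for $A$ and for (2.1) on this ball, with $L\ge\mu/(\gamma\omega(1))$. For $0<t\le\min\{1,\varepsilon\}$, the number $a=\mu t/(L\omega(t))$ is at most $\gamma$. Choose $k$ with $\alpha=\gamma l^k\in(la,a]$.

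Suppose that $\alpha$ is rejected at $x$, and put $y=y(x,\alpha)$ and $r=\|x-y\|>0$. Then $r/\omega(r)<\alpha L/\mu\le t/\omega(t)$, so $r<t$. Hence

$$\frac{\|Jx-Jy\|}{\alpha}\le\frac{KL}{l\mu}\cdot\frac{\omega(t)\rho_E(t)}{t^2}.$$

By (3.7), we can choose $t$ so that the right side is at most $\varepsilon$. Now (3.3) proves (R).

If all trial steps were rejected at $x$, then (R) and Lemma 3.5 would give $x\in VI(C,A)$. This contradicts Remark 3.3, so every search stops.

For $v\in\Gamma$, two applications of (2.2) give

$$\phi(v,z_n)-\phi(v,x_n)=\phi(y_n,z_n)-\phi(y_n,x_n)+2\langle Jx_n-Jz_n,v-y_n\rangle.$$

Here $Jx_n-Jz_n=(Jx_n-\alpha_nAx_n-Jy_n)+\alpha_nAy_n$. The last term of the identity is therefore nonpositive, by (3.3) and Lemma 2.3. By (2.3) and (3.1), inequality (3.6) holds with

$$d_n=(\tau-\mu^2/\tau)\|x_n-y_n\|^2.$$

Consider a subsequence on which $d_n\to0$. Then $z_n-x_n\to0$ along it, because $\|z_n-y_n\|\le\mu\tau^{-1}\|x_n-y_n\|$. Fix $\varepsilon>0$ and take $k$ from (R), with $R=\sup_n\|x_n\|$. For $n$ in the subsequence there are two cases.

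- If $\alpha_n<\gamma l^k$, then $x_n$ is $\varepsilon$-stationary by (R).
- If $\alpha_n\ge\gamma l^k$, then $x_n$ is $\varepsilon$-stationary for large $n$, by (3.3) and $Jx_n-Jy_n\to0$.

Lemmas 3.5 and 3.6 complete the proof. $\square$

We now look for lines on which (3.4) fails.

**Lemma 3.8.** *If $E$ is 2-uniformly convex and not isomorphic to a Hilbert space, there are $e\in E$ and a unit vector $u$ such that $\phi(e+tu,e)/t^2\to\infty$ as $t\downarrow0$.*

**Proof.** Kwapień's characterization of Hilbert spaces by type 2 and cotype 2 [20] involves only finite families of vectors. Hence some separable closed subspace of $E$ is not isomorphic to a Hilbert space. Restricting to a subspace does not change $\phi$, so we may assume that $E$, and therefore $E^*$, is separable.

By (2.3) and Lemma 2.5, $J^{-1}$ has a Gâteaux derivative $T$ at some $\xi=Je$. The continuous quadratic form $Q(v)=\langle v,Tv\rangle$ is nonnegative, since $J^{-1}$ is monotone. Moreover,

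$$D_\xi(tv)=2\int_0^t\langle v,J^{-1}(\xi+rv)-e\rangle\,dr=t^2Q(v)+o(t^2).$$

The symmetric set $\{Q\le1\}$ is unbounded, for otherwise $\sqrt Q$ would be an equivalent Hilbert norm on $E^*$. By the uniform boundedness principle, some unit vector $u$ satisfies $\sup_{Q(v)\le1}\langle v,u\rangle=\infty$. Now (2.4) gives

$$\liminf_{t\downarrow0}\frac{\phi(e+tu,e)}{t^2}\ge\sup_v\big(2\langle v,u\rangle-Q(v)\big)=\infty.\qquad\square$$

For a quantitative version we use martingales in the closed unit ball $B$ of $E^*$. Let $0<r<1/4$. An *$r$-walk* is a process in $B$ with a bounded number of steps. At each time, depending on its past, it either stops or chooses $v$ with $r\le\|v\|\le2r$ and moves by $v$ or $-v$ with equal probability.

Let $W_r(y)$ be the supremum of the expected number of steps of $r$-walks starting at $y$, and put $N(r)=\sup_BW_r$. By Lemma 2.2, each step increases the expected squared norm by at least $g(2r)/4$. Thus $1\le N(r)<\infty$. Conditioning on the first step gives two properties.

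- **(W1)** If $y\pm v\in B$ and $r\le\|v\|\le2r$, then $\Delta_{W_r}(y,v)\le-2$.
- **(W2)** If $W_r(y)>0$, there is such a $v$ with $\Delta_{W_r}(y,v)\ge-4$.

**Lemma 3.9.** *If $2<q<s(E)'$, then $N(r)+1>(4r)^{-q}$ for every $r\in(0,1/4)$.*

**Proof.** *Step 1: a concave function.* Let $F_r(y)$ be the supremum of $\mathbb EW_r(Z)$ over finitely valued random vectors $Z$ in $B$ with mean $y$. Then $F_r$ is concave and $0\le W_r\le F_r\le N(r)$. We claim that

$$F_r(y)\ge\tfrac12\big(F_r(y+v)+F_r(y-v)\big)+\frac{\|v\|}{r}-1\quad\text{if }y\pm v\in B.\tag{3.8}$$

For $a,b\in B$ and $m=\lfloor\|a-b\|/(2r)\rfloor$, we have

$$F_r\big(\tfrac{a+b}2\big)\ge\tfrac12\big(W_r(a)+W_r(b)\big)+m.$$

For $m=0$ this follows from the definition. For $m\ge1$, divide $[a,b]$ by equally spaced points $a_0,\dots,a_{2m}$. Their spacing lies in $[r,2r]$, so the sequence $W_r(a_i)+(i-m)^2$ is concave by (W1). This gives the inequality, even with $m^2$ in place of $m$.

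Apply it to independent finitely valued $Z_\pm$ in $B$ with means $y\pm v$. Concavity yields

$$F_r(y)\ge\tfrac12\big(\mathbb EW_r(Z_+)+\mathbb EW_r(Z_-)\big)+\frac{\mathbb E\|Z_+-Z_-\|}{2r}-1.$$

Since $\mathbb E\|Z_+-Z_-\|\ge2\|v\|$, taking suprema proves (3.8).

Now let $d$ be finitely valued with mean zero and $y+d\in B$. We have $F_r(y)\ge\mathbb EF_r(y+d/2)$. Estimate $F_r(y+d/2)$ by (3.8) when $\|d\|\ge3r$, and by concavity otherwise. The result is

$$F_r(y)-\mathbb EF_r(y+d)\ge\mathbb P(\|d\|\ge3r).\tag{3.9}$$

*Step 2: submultiplicativity.* Let $0<\sigma\le1/8$ and consider a $4r\sigma$-walk. Its steps have norm at most $r$. Divide it into legs, ending each leg when the walk first reaches distance at least $3r$ from the start of that leg, or stops.

By optional stopping, the increment of each leg has conditional mean zero. Summing (3.9) shows that the expected number of legs with increment of norm at least $3r$ is at most $N(r)$. The expected total number of legs is therefore at most $N(r)+1$.

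Each leg stays in a ball of radius $4r$, so after translation and rescaling it is a $\sigma$-walk. Its conditional expected length is at most $N(\sigma)$. Hence

$$N(4r\sigma)\le(N(r)+1)N(\sigma).\tag{3.10}$$

*Step 3: renorming.* Suppose that $N(r)+1\le(4r)^{-q}$ for one $r$. For $r_k=(4r)^k/8$, (3.10) gives $N(r_k)\le Kr_k^{-q}$. Fix $q_1\in(q,s(E)')$. The function

$$G=-\sum_{k\ge0}r_k^{q_1}F_{r_k}$$

is bounded and convex on $B$. Given $v\neq0$, apply (3.8) at the first index $k$ with $2r_k\le\|v\|$. This shows that $\Delta_G(y,v)\ge c\|v\|^{q_1}$ whenever $y\pm v\in B$.

Replace $G(y)$ by $G(y)+G(-y)-2G(0)$. The last estimate persists, $G$ is even, $G(0)=0$ and $G(y)\ge c\|y\|^{q_1}$. Being bounded and convex, $G$ is Lipschitz on $\frac34B$. For small $a>0$, the set $U=\{G\le a\}$ is thus a closed, convex, symmetric neighbourhood of $0$ contained in $\frac12B$.

If $y\pm v\in U$, then $G(y)\le a-c\|v\|^{q_1}$. By the Lipschitz property, $U$ contains a ball of radius $c\|v\|^{q_1}$ about $y$, with a smaller $c$. So $U$ is the unit ball of an equivalent $q_1$-uniformly convex norm on $E^*$. Its dual norm on $E$ is $q_1'$-uniformly smooth. Since $q_1'>s(E)$, this is a contradiction. $\square$

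**Theorem 3.10.** *Let $E$ be uniformly convex and uniformly smooth, and let $s(E)<p<2$. Then there are $e\in E$, a unit vector $u$ and $t_0>0$ such that*

$$\phi(e+tu,e)\ge t^p\quad\text{for all }t\in(0,t_0].$$

**Proof.** Choose $q\in(p',s(E)')$. For $k\ge3$, write $V_k=W_{2^{-k}}$ and $N_k=N(2^{-k})$. Lemma 3.9 gives $N_k\ge c\,2^{kq}$.

We first find one point at which the dual norm is nearly flat in some direction at every scale. Let $M$ be the set of sequences $y=(y_k)_{k\ge3}$ in $B$, with the metric

$$d(y,\tilde y)=\sum_{k:\,y_k\ne\tilde y_k}\frac1{k^2N_k}.$$

Each coordinate of a Cauchy sequence is eventually constant, so $M$ is complete. Define

$$\Phi(y)=\Big\|\sum_{k\ge3}\frac{y_k}{k^2}\Big\|^2+10\sum_{k\ge3}\frac{V_k(y_k)}{k^2N_k}.$$

This function is bounded. It is continuous because it is a uniform limit of functions of finitely many coordinates. Take $y$ from Lemma 2.6 and put $\xi=\sum k^{-2}y_k\in B$.

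We have $V_k(y_k)>0$ for every $k$. Otherwise, replace $y_k$ by a point where $V_k>N_k/2$. The second term of $\Phi$ increases by more than $5k^{-2}$, and the first decreases by at most $4k^{-2}$. The net increase exceeds $1/(k^2N_k)$, contrary to the choice of $y$.

By (W2), there is $h_k$ with $\|h_k\|\ge2^{-k}$, $y_k\pm h_k\in B$ and $\Delta_{V_k}(y_k,h_k)\ge-4$. Put $v_k=k^{-2}h_k$. Apply the inequality of Lemma 2.6 to the two sequences obtained by replacing $y_k$ with $y_k\pm h_k$, and add the results:

$$D_\xi(v_k)+D_\xi(-v_k)=\|\xi+v_k\|^2+\|\xi-v_k\|^2-2\|\xi\|^2\le\frac{42}{k^2N_k}.$$

Both terms on the left are nonnegative. Thus $D_\xi(\pm v_k)\le K2^{-kq}$ for both signs.

By Lemma 2.7, there is $u$ with $0<\|u\|\le1$ and $|\langle v_k,u\rangle|\ge k^{-4}2^{-k}$ for all $k\ge3$. Put $e=J^{-1}\xi$. Using (2.4) with the appropriate sign of $v_k$, we obtain

$$\phi(e+tu,e)\ge2tk^{-4}2^{-k}-K2^{-kq}\qquad(t>0,\ k\ge3).$$

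Fix $p_1\in(q',p)$. For small $t$, choose $k$ with $2^{-k}\le t^{p_1-1}<2^{1-k}$. Then

$$\phi(e+tu,e)\ge k^{-4}t^{p_1}-Kt^{q(p_1-1)}.$$

Here $k=O(\log(1/t))$ and $q(p_1-1)>p_1$. The right side is therefore at least $t^p$ for all small $t$. Since $\|u\|\le1$, normalizing $u$ preserves the conclusion. $\square$

For the positive direction we need one norm that is both 2-uniformly convex and almost optimally smooth. We use a variant of Asplund averaging (compare [21]). The proof is included because the exponent 2 must be kept exactly.

**Lemma 3.11.** *If $E$ is 2-uniformly convex and $1<p<s(E)$, then $E$ has an equivalent norm that is both 2-uniformly convex and $p$-uniformly smooth.*

**Proof.** We work in $E^*$. Let $f_1$ be the square of an equivalent $q$-uniformly convex norm, where $2\le q<p'$. Let $f_0$ be the square of any equivalent 2-uniformly smooth norm; the given dual norm is one choice. For $0<\lambda\le1$, set

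$$g_\lambda(y)=\min_w\{f_1(y-w)+\lambda^{-1}f_0(w)\},\qquad f=\sum_{k\ge1}k^{-2}2^{-k}g_{2^{-k}}.$$

These functions are squares of equivalent norms. If $w$ is a minimizer at $y$, testing with $w\pm v$ gives $\Delta_{g_\lambda}(y,v)\le K\|v\|^2/\lambda$. Hence $\sqrt f$ is 2-uniformly smooth.

For $\|y\|\le2$, a minimizer satisfies $\lambda^{-1}f_0(w)\le f_1(y)-f_1(y-w)\le K\|w\|$, so $\|w\|\le K\lambda$. Now let $y,v\in B$ and $r=\|v\|>0$. Write minimizers at $y\pm v$ as $w\pm h$. Then $\|w\|,\|h\|\le K\lambda$ and

$$\Delta_{g_\lambda}(y,v)\ge\Delta_{f_1}(y-w,v-h)+\lambda^{-1}\Delta_{f_0}(w,h).\tag{3.11}$$

Take a dyadic $\lambda$ comparable to $r$ and small enough that $\|h\|\le r/2$. The right side of (3.11) is then at least $cr^q$. Thus $\sqrt f$ is uniformly convex of every power type greater than $q+1$.

If $\sqrt{f_0}$ is also $q_0$-uniformly convex with $q_0>q$, we can do better. By homogeneity, (3.11) gives

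$$\Delta_{g_\lambda}(y,v)\ge c\|v-h\|^q+c\lambda^{1-q_0}\|h\|^{q_0}\ge c\min\{r^q,\lambda^{1-q_0}r^{q_0}\}.$$

Take a dyadic $\lambda$ comparable to $r^\eta$, where $\eta=(q_0-q)/(q_0-1)$. Then $\Delta_f(y,v)\ge cr^{q+\eta}/\log^2(2/r)$. So $\sqrt f$ is uniformly convex of every power type greater than $q+\eta$.

Let $q_*$ be the infimum of the power types of convexity of equivalent 2-uniformly smooth norms on $E^*$. It is finite by the first estimate. If $q_*>q$, the second estimate gives

$$q_*\le q+\frac{q_*-q}{q_*-1}<q_*,$$

which is impossible. Hence $q_*\le q<p'$, and duality finishes the proof. $\square$

We can now prove the main theorem. Call an equivalent norm *admissible* if it is 2-uniformly convex and uniformly smooth. The objects $J$, $\Pi_C$, $\tau$ and the notion of relative nonexpansiveness refer to the norm in use. The classes of operators do not depend on it.

**Theorem 3.12.** *Let $E$ be 2-uniformly convex and uniformly smooth.*

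*(a) There is an admissible norm in which Algorithm 3.2 succeeds for uniformly continuous monotone operators if and only if $E$ is isomorphic to a Hilbert space.*

*(b) If $2-s(E)<\theta\le1$, there is an admissible norm in which Algorithm 3.2 succeeds for $\theta$-Hölder monotone operators. If $0<\theta<2-s(E)$, there is none.*

*In both negative cases, every admissible norm admits a problem, with $C$ a segment and $S$ the identity, and a starting point at which every $\alpha>0$ is rejected for every $\mu\in(0,1)$.*

**Proof.** (a) A Hilbert norm satisfies $\rho_E(t)\le t^2/2$, so (3.7) holds for every modulus.

Suppose that $E$ is not isomorphic to a Hilbert space, and fix an admissible norm. Take $e,u$ from Lemma 3.8. The function $t^2/\phi(e+tu,e)$ is bounded by $1/\tau$ and tends to $0$ at $0$, so it is dominated by a modulus $\omega$. For this modulus (3.4) fails, and Lemma 3.4 provides the problem. It has a solution, since $C$ is a compact segment and $A$ is continuous.

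(b) If $\theta>2-s(E)$, choose $p\in(2-\theta,s(E))$. The norm of Lemma 3.11 satisfies (3.7) with $\omega(t)=t^\theta$.

If $\theta<2-s(E)$, apply Theorem 3.10 with $p=2-\theta$ in any admissible norm. Then (3.4) fails for $\omega(t)=t^\theta$, and Lemma 3.4 applies again. $\square$

In Lebesgue spaces we can also settle the endpoint, and the failure persists under perturbation of the starting point. We write $r^{\langle a\rangle}=|r|^a\operatorname{sgn}r$.

**Theorem 3.13.** *Let $E=L^p(\nu)$, $1<p<2$, have dimension at least two and carry its usual norm. Algorithm 3.2 succeeds for monotone operators of class $\omega$ if and only if*

$$\liminf_{t\downarrow0}\omega(t)/t^{2-p}=0.$$

*Moreover, there is one problem satisfying (A1)–(A4), with $C=E$, $\Gamma=\{e\}$ and a uniformly continuous $(2-p)$-Hölder operator, that has the following property. For all $\gamma,l,\mu$, all sequences satisfying (A5) and all $x_1$ in the open dense set $\{x:\langle Jx,e\rangle\ne1\}$, either some search does not stop or $\{x_n\}$ fails to converge weakly to $e$.*

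**Proof.** Sufficiency follows from Theorem 3.7. If the lower limit is positive, every $(2-p)$-Hölder operator is of class $\omega$. It therefore remains to construct the problem.

Let $q=p'>2$, so that $J^{-1}\xi=\|\xi\|^{2-q}\xi^{\langle q-1\rangle}$. Take disjointly supported unit vectors $e,u$. Put $a(x)=\langle Je,x\rangle$ and $b(x)=\langle Ju,x\rangle$, and define

$$Ax=-b(x)Je+\big(a(x)-1+b(x)^{\langle2-p\rangle}\big)Ju,\qquad Sx=\langle Jx,e\rangle e.\tag{3.12}$$

The linear part of $A$ is skew and $r^{\langle2-p\rangle}$ is increasing, so $A$ is monotone. It has the stated continuity. The mapping $S$ is the generalized projection onto $\mathbb Re$, so it is relatively nonexpansive. We have $\Gamma=\{e\}$.

Suppose that all searches stop and $x_n\rightharpoonup e$. Write $Jx_1=\lambda_1Je+m_1Ju+\zeta$, where $\zeta$ annihilates $e$ and $u$. Then $\lambda_1\neq1$. By induction,

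$$Jx_n=\lambda_nJe+m_nJu+\sigma_n\zeta,\qquad Jy_n=(\lambda_n+\alpha_nb(x_n))Je+\tilde m_nJu+\sigma_n\zeta,$$

where $\sigma_1=1$ and $\tilde m_n=m_n-\alpha_n\langle Ax_n,u\rangle$. Since $Jz_n=Jx_n-\alpha_nAy_n$, formulas (3.1) and (3.2) give, with $\bar\delta=\sup\delta_n<1$,

$$\begin{aligned}
\lambda_{n+1}&=\beta_n\lambda_1+(1-\beta_n)(\lambda_n+\alpha_nb(y_n)),\\
\sigma_{n+1}&=\beta_n+(1-\beta_n)\delta_n\sigma_n,\\
|m_{n+1}|&\le\beta_n|m_1|+\bar\delta\big(|\tilde m_n|+\|x_n-y_n\|\big).
\end{aligned}\tag{3.13}$$

The bounded sequence $\{Jx_n\}$ lies in a finite-dimensional space, so $x_n\to e$ in norm. Hence $\lambda_n\to1$, $Ax_n\to0$ and $M_n:=|m_n|+|\tilde m_n|+\sigma_n\to0$.

Next we show that

$$|b(x_n)|+|b(y_n)|+\|x_n-y_n\|=O(M_n^{q-1}).\tag{3.14}$$

The restrictions of $Jx_n$ and $Jy_n$ to the support of $u$ have norm $O(M_n)$. The formula for $J^{-1}$ then bounds the first two terms. It also shows that deleting these restrictions changes the images under $J^{-1}$ by $O(M_n^{q-1})$. After the deletion, the two functionals differ by $\alpha_nb(x_n)Je$. So (2.3) bounds the third term.

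Fix $\kappa\in(1,1/\bar\delta)$. We claim that for some $K$ and all $n$,

$$|\tilde m_n|\le\kappa|m_n|+K\sigma_n.\tag{3.15}$$

Otherwise, since $\sigma_n>0$, there is a subsequence on which $|\tilde m_n|>\kappa|m_n|$ and $\sigma_n/|\tilde m_n|\to0$. We have

$$b(x_n)=\|x_n\|^{2-q}H(m_n,\sigma_n),\qquad b(y_n)=\|y_n\|^{2-q}H(\tilde m_n,\sigma_n),$$

where $H(m,\sigma)=\int(mJu+\sigma\zeta)^{\langle q-1\rangle}Ju\,d\nu$. The function $H$ is continuous and positively homogeneous of degree $q-1$, and $H(m,0)=m^{\langle q-1\rangle}$. Along the subsequence, therefore,

$$\frac{|b(y_n)|}{|\tilde m_n|^{q-1}}\to1,\qquad\limsup\frac{|b(x_n)|}{|\tilde m_n|^{q-1}}\le\kappa^{1-q}<1,\qquad M_n=O(|\tilde m_n|).$$

As $(q-1)(2-p)=q-2$, we obtain for large $n$ in the subsequence

$$\|Ax_n-Ay_n\|\ge|b(y_n)|^{2-p}-|b(x_n)|^{2-p}-\|x_n-y_n\|\ge c|\tilde m_n|^{q-2}.$$

By (3.1) and (3.14), $\alpha_n=O(|\tilde m_n|)$. On the other hand, $(1-\kappa^{-1})|\tilde m_n|\le\alpha_n\|Ax_n\|=o(\alpha_n)$. This contradiction proves (3.15).

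It follows from (3.13)–(3.15) that $|m_{n+1}|\le\hat\delta|m_n|+K(\sigma_n+\beta_n)$ for large $n$, with some $\hat\delta<1$. Put $T_N=\sum_{n\le N}\beta_n$. Summing the recursions for $\sigma_n$ and $|m_n|$, and using (3.15), gives $\sum_{n\le N}M_n=O(T_N)$. Since $q>2$ and $M_n\to0$, (3.14) yields $\sum_{n\le N}|b(y_n)|=o(T_N)$. The first line of (3.13) now gives

$$\lambda_{N+1}-\lambda_1=\sum_{n\le N}\beta_n(\lambda_1-\lambda_n)+o(T_N)=\big(\lambda_1-1+o(1)\big)T_N.$$

The right side is unbounded, which contradicts $\lambda_n\to1$. $\square$

The obstruction disappears when $J$ is applied to differences, because $\|J(x-y)\|=\|x-y\|$ in every space. This suggests the following Banach space form of the projection and contraction method [22,23].

**Algorithm 3.14.** Proceed as in Algorithm 3.2, with two changes.

**Step 1:** In the search (3.1), use the trial point

$$y(x,\alpha)=x+\Pi_{C-x}J^{-1}(-\alpha Ax).$$

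**Step 2:** Put $h_n=J(x_n-y_n)-\alpha_n(Ax_n-Ay_n)$ and $H_n=\{v:\langle h_n,v-y_n\rangle\le0\}$. Use $z_n=\Pi_{H_n}x_n$ in (3.2).

**Theorem 3.15.** *Let $E$ be uniformly convex and uniformly smooth, and let Assumption 3.1 hold. For all $\gamma>0$ and $l,\mu\in(0,1)$, every search in Algorithm 3.14 stops, and $x_n\to\Pi_\Gamma x_1$ in norm.*

**Proof.** The trial point $y$ minimizes $2\alpha\langle Ax,v-x\rangle+\|v-x\|^2$ over $C$. Thus Remark 3.3 remains valid, with (3.3) replaced by

$$\langle Ax-\alpha^{-1}J(x-y),v-y\rangle\ge0\quad\forall v\in C.\tag{3.16}$$

If $\alpha\le\gamma$ is rejected, then $\|J(x-y)\|/\alpha<\|Ax-Ay\|/\mu$. For $x$ in a bounded set this gives $\|x-y\|\le K\alpha$. By (A2), $\|J(x-y)\|/\alpha$ then tends to $0$ uniformly as $\alpha\to0$. This proves (R), and termination follows as before.

By (3.16) and Lemma 2.3, $\Gamma\subset H_n$. So (3.6) holds with $d_n=\phi(z_n,x_n)$. Also,

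$$(1-\mu)\|x_n-y_n\|^2\le\langle h_n,x_n-y_n\rangle\le\langle h_n,x_n-z_n\rangle\le(1+\mu)\|x_n-y_n\|\,\|x_n-z_n\|.$$

Hence $x_n-z_n\to0$ and $x_n-y_n\to0$ along any subsequence on which $d_n\to0$. The two cases at the end of the proof of Theorem 3.7 apply with (3.16) in place of (3.3). Lemmas 3.5 and 3.6 finish the proof. $\square$

## 4 Examples

Both examples are verified analytically.

**Example 4.1.** Consider the equation $Jx=\xi$ in $L^p(\nu)$, $1<p<2$. It corresponds to $C=E$, $S=I$ and the strongly monotone operator $A=J-\xi$. By (2.1), $A$ is $(p-1)$-Hölder. If $p>3/2$, then $p-1>2-p$, and Theorem 3.13 shows that Algorithm 3.2 with $\mu<\tau$ solves the equation from every starting point.

Now let $p\le3/2$, so that $q=p'\ge3$. With $e,u$ as in (3.12), take $\xi=Je+\frac13Ju$ and $x_1=e$. For $m=\alpha/3$, the trial point is

$$y=(1+m^q)^{(2-q)/q}(e+m^{q-1}u).$$

If $m\le1$, then $\|y-e\|\le m^q+m^{q-1}\le2m^2$. If $m\ge1$, then $\|y-e\|\le1+(1+m^q)^{1/q}\le3m^2$. In either case,

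$$\alpha\|Ae-Ay\|=\alpha m=3m^2\ge\|y-e\|>0.$$

Every step is rejected. Thus $p=3/2$ is the exact threshold for this equation.

**Example 4.2.** Failure can occur even when all searches stop. Take problem (3.12) in $\mathbb R^2$ with the $\ell^p$ norm, $e=(1,0)$ and $u=(0,1)$, so that

$$A(a,b)=\big(-b,\ a-1+b^{\langle2-p\rangle}\big).$$

The operator is Lipschitz near each point with $b\ne0$, so the search stops at such points.

Start from $x_1=u$. The second coordinate of $Jx_{n+1}$ has the form $\beta_n+(1-\beta_n)c_n$, where $c_n$ does not depend on $\beta_n$. It vanishes for at most one value of $\beta_n$. We can therefore choose $\beta_n\in\{\frac1{n+1},\frac1{n+2}\}$ successively so that every search stops. By Theorem 3.13, the resulting sequence does not converge to the unique solution $e$. Algorithm 3.14 does converge on this problem.

**Remark 4.3.** We compare these results with earlier work.

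1. Theorem 3.12 shows that Lemma 3.4 and Theorem 3.8 of [6] fail in every space covered there that is not isomorphic to a Hilbert space. Theorem 3.7 recovers their conclusions, for $\mu<\tau$, when the norm is also 2-uniformly smooth. The obstruction in Lemma 3.4 concerns only the search, so it affects any method that uses Step 1 of Algorithm 3.2.

2. For metric projections in Hilbert spaces, $\|x-y(x,\alpha)\|/\alpha$ is nonincreasing in $\alpha$. An extension to generalized projections is asserted in [6, Lemma 2.2]. In (3.5) this quotient is positive and tends to $0$ as $\alpha\downarrow0$, so the extension fails even up to a constant factor.

3. Convergent methods for non-Lipschitz operators in Banach spaces, based on a different line search, were given in [24,25]. The purpose of Theorem 3.15 is to show that the test (3.1) itself can be retained.

4. Isomorphic consequences of local smoothness or second-order differentiability are classical [26,27], and Lemma 3.8 follows that line of thought. The use of martingales and submultiplicativity in Lemma 3.9 goes back to Pisier [8]. Related indices and convex envelopes appear in [28,29]. The feature of Theorem 3.10 that the line search requires is that one point and one direction serve for all small scales.

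## 5 Conclusion

Among 2-uniformly convex and uniformly smooth spaces, the Armijo–Tseng method can handle all uniformly continuous monotone operators only in those isomorphic to Hilbert spaces. Its critical Hölder exponent under renorming is $2-s(E)$. In $L^p$, $1<p<2$, the exact condition on the modulus is $\liminf_{t\downarrow0}\omega(t)/t^{2-p}=0$. A recentred projection, combined with a half-space correction, removes these restrictions.

We have not decided the endpoint $\theta=2-s(E)$ under arbitrary renormings. In general spaces our counterexamples show that the search fails at a particular starting point; failure from an open dense set is proved only in $L^p$. Our negative results concern the rule (3.1) and do not exclude other stepsize rules for (1.3).
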